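# Expected Loss at Every Service Level: Sharp Semiparametric Bounds for Independent Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Prokhorov (2024) state that two-point distributions maximize the expected linear loss of a sum of iid random variables with given mean and variance. We prove a stronger result. For independent variables with arbitrary given means and variances, we find the largest conditional value-at-risk of the sum at every level, and show that two-point distributions of equal range attain it. This implies the sharp bound on expected loss. With two or more variables and levels near one half, it is strictly smaller than the bound obtained by optimizing the sharp loss bound over the threshold. For levels of at least one half, and for thresholds at or above the mean, two-point distributions also suffice under nonnegativity, under bounds on the lower semivariance, and for nonnegative variables with a bounded moment of order between one and two. The main tool is a sharp product inequality for the variances of the conditional probabilities of an event given independent signals. It holds whenever the event has probability at least one half.

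## 1. Introduction

Bounds that use only a mean and a variance are standard in inventory control (Scarf 1958), insurance (Bowers 1969) and option pricing (Lo 1987). For a single random variable they are sharp. They can also be refined when the *service level*, the probability of not exceeding the threshold, is known (de la Peña et al. 2004). For a sum of independent variables they are no longer sharp, because independence restricts the distribution of the sum.

Li and Prokhorov (2024) study this problem for the expected loss of an iid sum. Their main theorem states that two-point distributions suffice. They optimize within that class and observe that, with unequal variances, the optimal two-point distributions have a common range. Our extreme distributions come from their work. Their service-level refinement, however, covers only one variable. Mattner (2003) obtains optimal constants in a related problem, that of bounding mean absolute deviations from below.

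This paper strengthens their theorem in two directions.

The first result (Theorem 2) solves the problem at each fixed service level, for any number of independent variables and arbitrary variances. A bound on expected loss determines only the concave envelope of the resulting function of the service level. That function is not concave once there are two variables, so the result contains more than the loss bounds at all thresholds combined.

The second result (Theorem 3) replaces the variance by other measures of dispersion. For service levels of at least one half and thresholds at or above the mean, two-point distributions suffice for every ambiguity set that is closed under mean-preserving improvements in third-degree stochastic dominance. This includes nonnegative heavy-tailed variables with a bounded moment of order $r\in(1,2)$. Such moment conditions were studied for a single variable by Das et al. (2021) and Kleer et al. (2024).

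Both results follow from one inequality. Take an event of probability $b$ and independent signals. Let $b^2s_n$ be the variance of the conditional probability of the event given signal $n$. Bessel's inequality gives $1+\sum_n s_n\le 1/b$. Theorem 1 shows that
$$\prod_n(1+s_n)\le 1/b\qquad\text{whenever } b\ge 1/2 .$$
Limits of this kind on the informativeness of independent signals are studied by He et al. (2022).

The proof starts from the extreme-point method of Hoeffding (1955) and uses exponential tilting, as in Chernoff (1952). We show that a worst counterexample would lose more than its total probability as it is tilted.

Section 2 collects the benchmarks. Section 3 proves the product inequality, and Section 4 derives the bounds. Section 5 gives two applications, and Section 6 concludes. The Supplement proves the single-variable lemma used in Section 3.

## 2. Benchmark Results

Let $X_1,\dots,X_N$ be independent with means $\mu_n$. Put $\xi=\sum_nX_n$ and $\mu=\sum_n\mu_n$. Except in Sections 4.3 and 5.2, the variances $\sigma_n^2\in(0,\infty)$ are given.

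For $\gamma\in(0,1)$, the conditional value-at-risk of an integrable $\xi$ has two standard representations (Rockafellar and Uryasev 2002, Föllmer and Schied 2016):
$$\mathrm{CVaR}_\gamma(\xi)=\min_q\Big\{q+\frac{\mathbb E(\xi-q)^+}{1-\gamma}\Big\}
=\mu+\frac{\max\{\mathrm{Cov}(\xi,h):0\le h\le1,\ \mathbb Eh=1-\gamma\}}{1-\gamma}.\tag{2.1}$$
The maximum is attained by a function of $\xi$. Similarly,
$$\mathbb E(\xi-q)^+=\max_{0\le h\le1}\{(\mu-q)\mathbb Eh+\mathrm{Cov}(\xi,h)\},\tag{2.2}$$
with the maximum attained at $h=\mathbb I_{\{\xi>q\}}$.

### 2.1. Aggregate Results

Treating $\xi$ as one variable, the Cauchy–Schwarz inequality gives
$$\mathrm{Cov}(\xi,h)\le\Big(\gamma(1-\gamma)\sum_n\sigma_n^2\Big)^{1/2}\qquad\text{if }0\le h\le 1,\ \mathbb Eh=1-\gamma .\tag{2.3}$$
Inserting this in (2.2) and maximizing over $\gamma$ gives Scarf's bound. Our goal is the exact replacement for (2.3) under independence.

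### 2.2. Independence Constraints

The proof of the two-point theorem in the supplement of Li and Prokhorov (2024) uses percentile bounds derived from their Proposition 1. For iid variables with mean zero and variance one, that proposition asserts $\Pr(\xi\le q)\le(1+q^2/N^2)^{-N}$ for $q<0$.

This fails in general. Let $N=2$, and let $X_n=-3$ with probability $1/10$ and $X_n=1/3$ otherwise. Then $\Pr(\xi\le-8/3)=0.19>(9/25)^2$. We therefore use none of their results. Their two-point theorem is recovered in Corollary 1.

## 3. Product Inequality

**Theorem 1 (Product Inequality).** *Let $W_1,\dots,W_N$ be independent random elements. Let $h$ be a random variable with $0\le h\le1$ and $b=\mathbb Eh\ge1/2$. Then*
$$\prod_{n=1}^N\Big(1+\frac{\mathrm{Var}(\mathbb E[h\mid W_n])}{b^2}\Big)\le\frac1b.\tag{3.1}$$

**Remark 1.** Equality holds when $h$ is the indicator of a product set. The condition $b\ge1/2$ cannot be weakened. For $0<b<1/2$, let $1-h$ indicate a product of two events with probabilities $1/(1+s_n)<1$, where $(1+s_1)(1+s_2)=1/(1-b)$. With $K=(1-b)^2/b^2>1$, the left side of (3.1) is
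$$(1+Ks_1)(1+Ks_2)>1+K(s_1+s_2+s_1s_2)=1/b .$$

It suffices to prove the balanced case:
$$\prod_n(1+r_n^2)\le2\qquad\text{if } |F|\le1,\ \ \mathbb EF=0,\ \ f_n=\mathbb E[F\mid W_n],\ \ r_n^2=\mathbb Ef_n^2.\tag{3.2}$$
Indeed, add a Bernoulli signal $W_0$ with mean $1/(2b)$, independent of everything else, and take $F=2hW_0-1$. Then $1+r_0^2=2b$, and the other factors in (3.2) are those in (3.1).

### 3.1. Three-Point Distributions

Call a random variable $X$ *admissible with parameter* $p\in(0,1/2]$ if it takes two or three values and, with $\beta=1-p$,
$$\mathbb EX=0,\qquad \mathbb EX^2=p\beta,\qquad |X|\le\beta .$$

**Lemma 1 (Worst Counterexample).** *Suppose (3.2) fails. Then, for some $N\ge1$, there are independent admissible $Y_1,\dots,Y_N$ with $\prod_n\beta_n=1/2$, a function $F$ of them with $|F|\le1$, and constants $\rho>1$, $\kappa$, $e_n$, such that $Y=\kappa+\sum_nY_n$ satisfies*
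$$FY=|Y|,\qquad \mathbb E[F\mid Y_n]=\frac{\rho Y_n}{\beta_n},\qquad \mathbb E\big[|Y|\,\big|\,Y_n\big]=e_n+\frac{\rho Y_n^2}{2\beta_n}.\tag{3.3}$$

*Proof.* The set $\{r:\sum_n\log(1+r_n^2)\le\log2\}$ lies in $[-1,1]^N$, where each summand is convex. It is therefore the unit ball of a norm $\rho(r)$, which is nondecreasing in each $|r_n|$. A counterexample to (3.2) has $\rho(r)>1$.

Replacing $W_n$ by a fine discretization of $f_n$ changes $r_n$ arbitrarily little. We may thus assume that each $W_n$ takes finitely many values and, after conditioning, that $F$ is a function of the signals.

Fix $F$ and all distributions except the distribution $P$ of $W_n$. The function $f_n$ does not depend on $P$. Let $P$ range over the polytope of probability vectors with
$$\sum_wP(w)f_n(w)=0,\qquad \sum_wP(w)f_n(w)^2=r_n^2 .$$
For $j\ne n$, $r_j$ is a norm of a linear function of $P$. Hence $\rho(r)$ is convex in $P$ and is maximized at a vertex, which has at most three atoms.

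Doing this for each $n$ gives a counterexample on $\{1,2,3\}^N$. By compactness, choose the distributions and $F$ on this space to maximize $\rho=\rho(r)$ subject to $|F|\le 1$ and $\mathbb EF=0$. Delete the atoms of probability zero, and average out the coordinates with $r_n=0$. What remains is still a maximizer.

Set $\beta_n=(1+r_n^2/\rho^2)^{-1}$, $p_n=1-\beta_n$ and $Y_n=\beta_nf_n/\rho$. Then $\prod_n\beta_n=1/2$, and $Y_n$ is admissible with parameter $p_n$. Implicit differentiation of $\prod_n(1+r_n^2/\rho^2)=2$ gives
$$\lambda\,d\rho=\sum_n\frac{\beta_n}{2\rho}\,d(r_n^2),\qquad\lambda=\sum_np_n .$$

The differential of $\mathbb EF$ with respect to the distribution of $W_1$ is nonzero, because $f_1$ is not constant. So there is a Lagrange multiplier $\kappa$ such that $\lambda\,d\rho+\kappa\,d(\mathbb EF)$ vanishes for perturbations of the distributions and is nonpositive for perturbations of $F$ that preserve $|F|\le1$.

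For a perturbation $dF$, this differential equals $\mathbb E[Y\,dF]$. Hence $FY=|Y|$. For a perturbation of the distribution of $W_n$, the coefficient of $dP(w)$ is
$$\frac{\beta_nf_n(w)^2}{2\rho}+\mathbb E[(Y-Y_n)F\mid W_n=w]=\mathbb E\big[|Y|\,\big|\,W_n=w\big]-\frac{\rho Y_n(w)^2}{2\beta_n}.$$
This must be constant in $w$. Replacing $F$ by $\mathbb E[F\mid Y_1,\dots,Y_N]$ gives (3.3). ∎

### 3.2. Exponential Tilting

For an admissible $X$ and $\theta>0$, let $M(\theta)=\mathbb Ee^{\theta X}$, and let $u=M'/M$ be the tilted mean. A *gap* $g=(x',x)$ is a pair of consecutive values $x'<x$ of $X$. Its length is $a_g=x-x'$. Define
$$\tau_g=\mathbb E\big[(X-u)e^{\theta X}\mathbb I_{\{X\ge x\}}\big]>0,\qquad u_g=(e^{-\theta x'}-e^{-\theta x})\tau_g .$$
Since $\mathbb E[(X-u)e^{\theta X}]=0$, summation by parts gives, for any function $\zeta$,
$$-\mathbb E[(X-u)e^{\theta X}\zeta(X)]=\sum_g\tau_g\big(\zeta(x')-\zeta(x)\big).\tag{3.4}$$
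The choice $\zeta(x)=e^{-\theta x}$ shows that $\sum_gu_g=u$. Put
$$H(a)=\frac{a\,e^{\theta/2}}{2\beta\sinh(a\theta/2)}-1,\qquad G=\sum_gu_gH(a_g).$$
Then
$$e^{-\theta/2}(G+u)=\frac1\beta\sum_ga_g\tau_ge^{-\theta(x+x')/2}>0.\tag{3.5}$$

For admissible $Y_1,\dots,Y_N$, write $M_n,u_n,G_n$ for these functions, and define
$$\omega_\kappa(\theta)=\frac{e^{-(\kappa+1/2)\theta}}{\prod_nM_n(\theta)},\qquad J(\kappa)=\int_0^\infty\sum_n(G_n+u_n)\,\omega_\kappa\,d\theta\in(0,\infty].$$
Let $\tilde J$ be the same function for $-Y_1,\dots,-Y_N$. Both are nonincreasing in $\kappa$.

**Lemma 2 (Tilting).** *Under (3.3), $J(\kappa)\le1/\rho$ and $\tilde J(-\kappa)\le1/\rho$.*

*Proof.* Let $\alpha(\theta)=\mathbb E[(1-F)e^{\theta Y}]/\mathbb Ee^{\theta Y}$. Then $\alpha(0)=1$, $\alpha\ge0$, and
$$\alpha'(\theta)\,\mathbb Ee^{\theta Y}=\sum_n\mathbb E[(Y_n-u_n)(1-F)e^{\theta Y}].$$

Fix $n$. The variable $T=Y_n-Y$ is independent of $Y_n$. Write $F_x$ for $F$ with its $n$th argument set to the value $x$. The $n$th term above equals $\mathbb E[(Y_n-u_n)e^{\theta Y_n}\zeta(Y_n)]$, where $\zeta(x)=\mathbb E[(1-F_x)e^{-\theta T}]$. By (3.3),
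$$F_x\,(x-T)=|x-T|,\qquad \mathbb EF_x=\frac{\rho x}{\beta_n},\qquad \mathbb E[F_xT]=\frac{\rho x^2}{2\beta_n}-e_n .$$

Take a gap $(x',x)$. We have $F_x=1$ if $T<x$, and $F_{x'}=-1$ if $T>x'$. So the weight $F_x-F_{x'}$ is nonnegative. Its total mass is $\rho(x-x')/\beta_n$, and the weighted mean of $T$ is $(x+x')/2$. Jensen's inequality yields
$$\zeta(x')-\zeta(x)=\mathbb E[(F_x-F_{x'})e^{-\theta T}]\ge\frac{\rho(x-x')}{\beta_n}e^{-\theta(x+x')/2}.$$

By (3.4) and (3.5), $-\alpha'\ge\rho\sum_n(G_n+u_n)\omega_\kappa$. Integration gives $1\ge\rho J(\kappa)$. The second claim follows because (3.3) is preserved when $F$, $\kappa$ and all $Y_n$ change sign. ∎

### 3.3. Comparison with Two-Point Distributions

Write $t=e^{-\theta}$. The next lemma is proved in the Supplement.

**Lemma 3 (Single-Variable Comparison).** *Let $X$ be admissible with parameter $p$, and put*
$$\delta=1-2p,\qquad d=\frac{\mathbb EX^3}{p\beta},\qquad \varphi^*(\theta)=\frac{p(1-t)}{\beta+pt}.$$
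*(a) We have $|d|\le\delta$ and $u\ge p-pt/(\beta+pt)$.*

*(b) There is a bounded nondecreasing function $\varphi$ on $(0,\infty)$ such that $G\ge p-\frac{\delta-d}{2}\varphi$ and*
$$\int_0^\infty(\varphi-\varphi^*)\frac{t}{\beta+pt}\,\chi\,d\theta\le0\tag{3.6}$$
*for every bounded, nonnegative, nondecreasing function $\chi$ of $\theta$.*

**Lemma 4 (Separating Shift).** *If $Y_1,\dots,Y_N$ are admissible and $\prod_n\beta_n=1/2$, then there is a $\kappa^*$ with $J(\kappa^*)\ge1$ and $\tilde J(-\kappa^*)\ge1$.*

*Proof.* Let $\lambda=\sum_np_n$, $Q(t)=\prod_n(\beta_n+p_nt)$ and $\nu(\theta)=t/Q(t)$. Put
$$C_n=\int_0^\infty\varphi_n^*\nu\,d\theta\Big/\int_0^\infty\nu\,d\theta\ \ge0 .$$
We have $2p_n-\delta_n\varphi^*_n=p_n(1+t)/(\beta_n+p_nt)$, $Q(0)=1/2$ and $Q(1)=1$. Integration by parts gives
$$\int_0^\infty\sum_n(2p_n-\delta_n\varphi_n^*)\,\nu\,d\theta=\int_0^1(1+t)\frac{Q'}{Q^2}\,dt=\int_0^1\frac{dt}{Q}=\int_0^\infty\nu\,d\theta .$$
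Therefore
$$\sum_n\delta_nC_n=2\lambda-1.\tag{3.7}$$

Let $c_n=(\delta_n-d_n)/2\in[0,\delta_n]$, and define
$$\kappa^*=\lambda-\tfrac12-\sum_nc_nC_n .$$
Changing the sign of every $Y_n$ replaces $c_n$ by $\delta_n-c_n$. By (3.7), it replaces $\kappa^*$ by $-\kappa^*$. It is thus enough to prove $J(\kappa^*)\ge1$.

Write $\omega=\omega_{\kappa^*}$. Equation (3.7) implies $\kappa^*\ge\frac12-\lambda$. By Lemma 3(a),
$$\frac{d}{d\theta}\log\frac\omega\nu=\frac12-\kappa^*-\sum_n\Big(u_n+\frac{p_nt}{\beta_n+p_nt}\Big)\le\frac12-\kappa^*-\lambda\le0 .$$
So $\omega/\nu$ is nonincreasing, and $\omega\le\nu\le2e^{-\theta}$.

Since $\varphi_n$ is nondecreasing, Chebyshev's association inequality gives the first inequality below. The second is (3.6) with $\chi=\prod_{j\ne n}(\beta_j+p_jt)^{-1}$:
$$\frac{\int\varphi_n\omega}{\int\omega}\le\frac{\int\varphi_n\nu}{\int\nu}\le C_n .$$

Finally, $(\kappa^*+\frac12+\sum_nu_n)\,\omega=-\omega'$ has integral one. Hence
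$$J(\kappa^*)-1=\int_0^\infty\Big(\sum_nG_n-\kappa^*-\frac12\Big)\omega\,d\theta\ \ge\ \Big(\lambda-\sum_nc_nC_n-\kappa^*-\frac12\Big)\int_0^\infty\omega\,d\theta=0 .\qquad∎$$

*Proof of Theorem 1.* Suppose (3.2) fails, and take the variables of Lemma 1. Lemma 2 gives $J(\kappa)<1$ and $\tilde J(-\kappa)<1$. Since $J$ and $\tilde J$ are nonincreasing, Lemma 4 then gives both $\kappa>\kappa^*$ and $-\kappa>-\kappa^*$. This is a contradiction. ∎

## 4. Expected Loss

### 4.1. Two-Point Distributions

For $\gamma\in(0,1)$, let $b=\max(\gamma,1-\gamma)$. Define $R\ge2\max_n\sigma_n$ and $p_n\in(0,1/2]$ by
$$p_n=\frac12\Big(1-\sqrt{1-4\sigma_n^2/R^2}\Big),\qquad\prod_n(1-p_n)=b.\tag{4.1}$$
As $R$ grows, the product increases strictly from a value of at most $1/2$ towards one. So the solution exists and is unique. Set
$$\Psi(\gamma)=bR\sum_np_n,\qquad\Psi(0)=\Psi(1)=0 .$$
When all $\sigma_n$ equal $\sigma$, this is
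$$\Psi(\gamma)=N\sigma\,b\sqrt{b^{-1/N}-1}.$$

Let $I_n$ be independent Bernoulli variables with means $p_n$. The variables
$$X_n=\mu_n+R(I_n-p_n)\ \text{ if }\gamma\ge\tfrac12,\qquad X_n=\mu_n-R(I_n-p_n)\ \text{ if }\gamma<\tfrac12\tag{4.2}$$
have the required means and variances, and all have range $R$.

**Lemma 5 (Equal Range).** *If $\prod_n(1+x_n^2)\le1/b$, then $\sum_n\sigma_nx_n\le R\sum_np_n$.*

*Proof.* Let $x_n^*=\sqrt{p_n/(1-p_n)}$. Both $x_n$ and $x_n^*$ lie in $[-1,1]$, where $\log(1+x^2)$ is convex. Its slope at $x_n^*$ is $2\sigma_n/R$. Therefore
$$0\ge\sum_n\log\frac{1+x_n^2}{1+x_n^{*2}}\ge\frac2R\sum_n\sigma_n(x_n-x_n^*).$$
It remains to note that $\sigma_nx_n^*=Rp_n$. ∎

### 4.2. Extreme Distribution

**Theorem 2 (Extreme Distribution at Every Service Level).** *Let $X_1,\dots,X_N$ be independent with means $\mu_n$ and variances $\sigma_n^2\in(0,\infty)$. For every $\gamma\in(0,1)$,*
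$$\mathrm{CVaR}_\gamma(\xi)\le\mu+\frac{\Psi(\gamma)}{1-\gamma},$$
*and the two-point distributions (4.2) attain equality. In particular, if $\Pr(\xi\le q)=\gamma$, then*
$$\mathbb E(\xi-q)^+\le(1-\gamma)(\mu-q)+\Psi(\gamma).$$

*Proof.* Let $0\le h\le1$ and $\mathbb Eh=1-\gamma$. Let $bx_n$ be the standard deviation of $\mathbb E[h\mid X_n]$. Theorem 1, applied to $h$ or $1-h$, gives $\prod_n(1+x_n^2)\le1/b$. By Cauchy–Schwarz and Lemma 5,
$$\mathrm{Cov}(\xi,h)=\sum_n\mathrm{Cov}\big(X_n,\mathbb E[h\mid X_n]\big)\le b\sum_n\sigma_nx_n\le\Psi(\gamma).$$

Under (4.2), the event that all $I_n$ vanish has probability $b$. Let $h$ indicate its complement if $\gamma\ge1/2$, and the event itself otherwise. Then $\mathbb Eh=1-\gamma$ and $\mathrm{Cov}(\xi,h)=bR\sum_np_n$. The claims follow from (2.1) and (2.2). ∎

Maximizing over the service level in (2.2) gives the following.

**Corollary 1 (Expected Loss).** *Under the assumptions of Theorem 2, the supremum of $\mathbb E(\xi-q)^+$ is*
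$$Z(q)=\sup_{0\le\gamma\le1}\{(1-\gamma)(\mu-q)+\Psi(\gamma)\},$$
*and it is unchanged if only the distributions (4.2) are allowed.*

With equal means and variances, the variables (4.2) are iid. Corollary 1 then gives Theorem 1 of Li and Prokhorov (2024).

### 4.3. Extensions

Call a nonempty set $\mathcal A$ of distributions with a common finite mean *closed* if it has the following property. Whenever $X$ has a distribution in $\mathcal A$, so does every $X'$ that takes at most two values, has the same mean, and satisfies
$$\mathbb E\big((c-X')^+\big)^2\le\mathbb E\big((c-X)^+\big)^2\qquad\text{for all }c.\tag{4.3}$$
Condition (4.3) is the third-degree stochastic dominance of Whitmore (1970). Any feasible combination of a fixed mean with the following constraints defines a closed set:

- **A lower bound $X\ge\ell$.** Take $c=\ell$.
- **An upper bound on the variance.** Take $c\ge\max X'$.
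- **An upper bound on the lower semivariance.** Take $c=\mathbb EX$.
- **$X\ge0$ with an upper bound on $\mathbb EX^r$, where $1<r<2$.** For $x\ge0$, scaling shows that $x^r$ is a positive constant times $\int_0^\infty[((c-x)^+)^2-c^2+2cx]\,c^{r-3}\,dc$. The integrand is nonnegative, so Tonelli's theorem applies.

**Theorem 3 (Beyond the Variance).** *Let $\mathcal A_n$ be closed sets with means $\mu_n$. Let the $X_n$ range over independent variables with distributions in $\mathcal A_n$. Then distributions with at most two values suffice to determine*

*(a) the supremum of $\mathrm{CVaR}_\gamma(\xi)$, for every $\gamma\in[1/2,1)$;*

*(b) the supremum of $\mathbb E(\xi-q)^+$, for every $q\ge\mu$.*

*The same holds if the sets coincide and the variables are required to be iid.*

*Proof.* Let $h$ be a function of $\xi$ attaining the maximum in (2.1) or (2.2), and let $b=\max(\mathbb Eh,1-\mathbb Eh)$. Define
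$$\psi_n=1-\frac{\mathbb E[h\mid X_n]-\mathbb Eh}{b},\qquad\beta_n=\frac1{\mathbb E\psi_n^2},\qquad\Delta_n=\frac{\mathrm{Cov}(X_n,h)}b .$$
Then $0\le\psi_n\le2$, $\mathbb E\psi_n=1$ and $\mathbb E[X_n\psi_n]=\mu_n-\Delta_n$. Theorem 1 gives $\prod_n\beta_n\ge b$.

If $\Delta_n\le0$, put $X_n'=\mu_n$, which satisfies (4.3) by Jensen's inequality.

Otherwise $\beta_n<1$. Let $X_n'$ equal $L=\mu_n-\Delta_n$ with probability $\beta_n$. Let its other value $L'>L$ be determined by $\mathbb EX'_n=\mu_n$. Put $\psi_n'=\mathbb I_{\{X_n'=L\}}/\beta_n$. The pairs $(X_n,\psi_n)$ and $(X_n',\psi_n')$ have the same values of $\mathbb EX$, $\mathbb E\psi$, $\mathbb E\psi^2$ and $\mathbb E[X\psi]$.

For given $c$, the affine function
$$\Lambda(s)=(c-L')^++\beta_n\big[(c-L)^+-(c-L')^+\big]s$$
is nonnegative for $s\ge0$ and satisfies $\Lambda(\psi_n')=(c-X_n')^+$. Hence
$$\begin{aligned}\mathbb E\big((c-X_n)^+\big)^2&\ge\mathbb E\big[2(c-X_n)\Lambda(\psi_n)-\Lambda(\psi_n)^2\big]\\&=\mathbb E\big[2(c-X_n')\Lambda(\psi_n')-\Lambda(\psi_n')^2\big]=\mathbb E\big((c-X_n')^+\big)^2 .\end{aligned}$$
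So the distribution of $X_n'$ lies in $\mathcal A_n$.

Take the $X_n'$ independent, with sum $\xi'$. Let $\mathcal E$ be the event that each takes its lowest value. Then $\Pr(\mathcal E)\ge b$, and $h'=1-b\,\mathbb I_{\mathcal E}/\Pr(\mathcal E)$ satisfies
$$0\le h'\le1,\qquad\mathbb Eh'=1-b\le\mathbb Eh,\qquad\mathrm{Cov}(\xi',h')=b\sum_n\Delta_n^+\ge\mathrm{Cov}(\xi,h).$$
In case (a), $\mathbb Eh'=1-\gamma$. In case (b), $(\mu-q)\mathbb Eh'\ge(\mu-q)\mathbb Eh$. By (2.1) and (2.2), replacing $\xi$ by $\xi'$ does not lower the objective.

For iid variables, $(\beta_n,\Delta_n)$ does not depend on $n$, because $h$ is a function of $\xi$. So the $X_n'$ are iid as well. ∎

Theorem 3 makes no claim for $\gamma<1/2$ or $q<\mu$.

### 4.4. Contrasting with Other Bounds

Return to given variances, and let $N\ge2$. In the notation of Lemma 5,
$$\Psi(b)/b=\sum_n\sigma_nx_n^*,\qquad -\log b=\sum_n\log(1+x_n^{*2}).$$
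Differentiating both relations gives
$$\Psi'(b)=R\Big(\sum_np_n-\frac12\Big),\qquad \tfrac12<b<1 .$$
The sum $\sum_np_n$ decreases strictly to zero as $b$ increases. At $b=1/2$ it exceeds $1-\prod_n(1-p_n)=1/2$. So it equals $1/2$ at a unique $b_0>1/2$.

The function $\Psi$ therefore has maxima at $b_0$ and $1-b_0$, and a strict local minimum at $1/2$. With equal variances, $b_0=(1-\frac1{2N})^N$, which tends to $e^{-1/2}\approx0.607$.

For $1-b_0<\gamma<b_0$, it follows that
$$\min_q\{Z(q)+(1-\gamma)(q-\mu)\}=\Psi(b_0)>\Psi(\gamma).\tag{4.4}$$
Indeed, $Z(\mu)=\Psi(b_0)$, and the levels $b_0$ and $1-b_0$ in Corollary 1 give $Z(q)\ge\Psi(b_0)+(1-\gamma)(\mu-q)$. Thus, at these levels, inserting the exact loss bound in (2.1) gives a strictly weaker result than Theorem 2. Table 1 compares the bounds.

**Table 1.** Upper bounds on $(\mathrm{CVaR}_{1/2}(\xi)-\mu)/(\sigma\sqrt N)$ with equal variances.

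| $N$ | Aggregation (2.3) | From the exact loss bound | Theorem 2 (sharp) |
|---|---|---|---|
| 2 | 1 | 0.919 | 0.910 |
| 5 | 1 | 0.880 | 0.862 |
| 20 | 1 | 0.863 | 0.840 |
| $\to\infty$ | 1 | $\sqrt{2/e}\approx0.858$ | $\sqrt{\log2}\approx0.833$ |

## 5. Applications

### 5.1. Inventory Management

A warehouse stocks $q$ units against the pooled demand $\xi$, with unit underage and overage costs $c_u,c_o>0$. With $\gamma=c_u/(c_u+c_o)$, its expected cost is
$$(c_u+c_o)\{\mathbb E(\xi-q)^++(1-\gamma)(q-\mu)\}.$$
Equation (2.1), Theorem 2 and (4.4) give the following.

**Corollary 2 (Risk Pooling).** *Let demands be independent and real-valued, with given means and variances. If the firm learns the distributions before ordering, its worst-case optimal cost is $(c_u+c_o)\Psi(\gamma)$. If it must order first, $N\ge2$ and $1-b_0<\gamma<b_0$, then $q=\mu$ is a minimax order, with the strictly larger cost $(c_u+c_o)\Psi(b_0)$.*

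In this range the game between the firm and nature has no saddle point. In particular, the saddle point described in Corollary 4 of Li and Prokhorov (2024) cannot exist for $1/2\le\gamma<b_0$.

### 5.2. Insurance with Heavy Tails

Suppose claims are iid and nonnegative with mean $m>0$. Suppose also that $\mathbb EX_n^r\le m_r$, where $1<r\le2$ and $m_r\ge m^r$. For $r<2$, the variance may be infinite.

**Corollary 3 (Heavy-Tailed Claims).** *Let $\gamma\in[1/2,1)$ and $\beta=\gamma^{1/N}$. Let $\Delta$ be the largest number in $[0,m]$ such that*
$$\beta(m-\Delta)^r+(1-\beta)\Big(m+\frac{\beta\Delta}{1-\beta}\Big)^r\le m_r .$$
*Then the largest value of $\mathrm{CVaR}_\gamma(\xi)$ is $Nm+N\gamma\Delta/(1-\gamma)$.*

*Proof.* The proof of Theorem 3 gives a feasible distribution with at most two values. Its lowest value $m-\Delta_1^+$ has probability at least $\beta$, and $\mathrm{Cov}(\xi,h)\le N\gamma\Delta_1^+$. If $\Delta_1^+>0$, lower this probability to $\beta$ while keeping the lowest value and the mean. This is a mean-preserving contraction, so $\Delta_1^+\le\Delta$. The two-point distribution in the displayed constraint attains the bound, since all claims are low with probability $\gamma$. ∎

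## 6. Conclusion

For independent variables with given means and variances, two-point distributions of equal range maximize the conditional value-at-risk of the sum at every level. The underlying product inequality involves only an event and independent signals. For this reason it also covers nonnegative and heavy-tailed variables, at levels of at least one half and thresholds at or above the mean. The lower levels and thresholds for those ambiguity sets are not settled here.

## Supplement: Proof of Lemma 3

Write $v=p\beta$. For fixed $\theta>0$, the function $k(a)=a\coth(a\theta/2)$ is strictly increasing in $a>0$. The function $H(a)$ is strictly decreasing, and it is positive for $a\le1$.

For real $d$, put $a=a(d)=\sqrt{d^2+4v}$. Note that $a(d)\le1$ when $|d|\le\delta$. The centered distribution on the two points $(d\pm a)/2$ has variance $v$ and third moment $dv$. Its moment generating function is $e^{\theta d/2}D(\theta)$, where
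$$D=\cosh(a\theta/2)-\frac da\sinh(a\theta/2),\qquad D''=\frac{a^2}{4}D .$$
Write $u_d$ and $G_d$ for its functions $u$ and $G$. Direct calculation gives
$$u_d=\frac d2+\frac{D'}D=\frac{2v}{k(a)-d},\qquad u_d'=\frac v{D^2}=v+du_d-u_d^2,\qquad G_d=u_dH(a)=\frac{pe^{\theta/2}}D-u_d.\tag{A-1}$$
Since $u_d(0)=0$ and $u_d\ge0$, the differential equation shows that $u_d$ is nondecreasing in $d$. Also, $u_{-\delta}=p-pt/(\beta+pt)$.

### Step 1: Part (a)

Let $-A$ and $B$ be the smallest and largest values of $X$, so that $0<A,B\le\beta$. Put $A_0=v/B$ and $B_0=v/A$. Expanding $\mathbb E[(B-X)(X+A_0)^2]\ge0$ and $\mathbb E[(X+A)(X-B_0)^2]\ge0$ gives
$$-\delta\le B_0-A\le d\le B-A_0\le\delta.\tag{A-2}$$

The polynomial $\pi(x)=x^2-dx-v$ satisfies $\mathbb E\pi(X)=\mathbb E[X\pi(X)]=0$. Let $\ell$ be the affine function that agrees with $e^{\theta x}$ at the two roots of $\pi$. By convexity, $\pi(x)(e^{\theta x}-\ell(x))\ge0$ for all $x$.

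Hence $\mathbb E[\pi(X)e^{\theta X}]\ge0$, that is, $u'\ge v+du-u^2$. Comparison with (A-1) gives
$$u\ge u_d\ge u_{-\delta}.\tag{A-3}$$
This proves (a).

### Step 2: Part (b) for two values

Here $G=G_d$. If $d=\delta$, then $G_d=p$ by (A-1), and we take $\varphi=\varphi^*$.

Otherwise put $c=(\delta-d)/2>0$ and $\varepsilon=(\delta+d)/2\ge0$, so that $1-a^2=4c\varepsilon$. Define
$$\Phi=\beta+\frac\beta c(p-G_d),\qquad z=\frac{\beta-e^{\theta/2}(D/2-D')}c,\qquad\eta=\frac{D'}D .$$
By (A-1), $\Phi(0)=\beta$, $z(0)=1$, and
$$\Phi'=\frac{vz}{D^2},\qquad z'=-\varepsilon e^{\theta/2}D\le0 .$$
We also have
$$\Phi=z\big(\tfrac12+\eta\big)+\varepsilon e^{\theta/2}D .$$
To check this, multiply by $c$ and use $c+p=(1-d)/2$ and $a^2/4-\eta^2=v/D^2$. Both sides become $\beta(\frac12+\eta)-ve^{\theta/2}/D$.

It follows that $y=z/D$ satisfies $\Phi'=vy/D$ and $y'=y/2-\Phi/D$. The function $V=\Phi^2+vy^2$ therefore satisfies
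$$V(0)=\beta,\qquad V'=vy^2=V-\Phi^2,\qquad(\Phi-V)'=\frac{vz(1-z)}{D^2}.$$

Let $\theta_0\in(0,\infty]$ be the first zero of $z$. On $[0,\theta_0)$ we have $0<z\le1$, so $\Phi$ increases and $V\le\Phi$. After $\theta_0$, $\Phi$ decreases.

Put $\bar\Phi(\theta)=\Phi(\min(\theta,\theta_0))$ and $\bar V(\theta)=V(\min(\theta,\theta_0))$. Then $\bar\Phi$ is nondecreasing and $\bar\Phi\ge\Phi$. Since $y(\theta_0)=0$ when $\theta_0$ is finite, on all of $[0,\infty)$ we have
$$\bar\Phi^2\le\bar V\le\bar\Phi\le1,\qquad\bar V'=\bar V-\bar\Phi^2\le\bar V-\bar V^2 .$$

The function $\Phi^*=\beta(1+\varphi^*)=\beta/(\beta+pt)$ solves $(\Phi^*)'=\Phi^*-(\Phi^*)^2$ with $\Phi^*(0)=\beta$. Thus $\bar V\le\Phi^*$, and for every $\theta\ge0$,
$$\int_\theta^\infty\bar\Phi(s)^2e^{-s}ds=\bar V(\theta)e^{-\theta}\le\Phi^*(\theta)e^{-\theta}=\int_\theta^\infty\Phi^*(s)^2e^{-s}ds .$$

A bounded, nonnegative, nondecreasing $\chi$ is a positive mixture of indicators of half-lines. Hence $\int\bar\Phi^2t\chi\,d\theta\le\int(\Phi^*)^2t\chi\,d\theta$. By Cauchy–Schwarz,
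$$\int_0^\infty\bar\Phi\,\Phi^*\,t\chi\,d\theta\le\int_0^\infty(\Phi^*)^2\,t\chi\,d\theta .$$
This is (3.6) for $\varphi=\bar\Phi/\beta-1$. The inequality $G_d\ge p-c\varphi$ is equivalent to $\bar\Phi\ge\Phi$.

### Step 3: Part (b) for three values

We show that $G$ dominates a convex combination of functions $G_{d'}$ with $|d'|\le\delta$, in which the weights do not depend on $\theta$ and the mean of $d'$ is $d$. This suffices. We average the bounds of Step 2 and use the fact that the coefficient $(\delta-d')/2$ is nonnegative and affine in $d'$.

Let the values of $X$ be $-A<x_0<B$. The gaps have lengths $a_-=A+x_0$ and $a_+=B-x_0$. The moment conditions give
$$\Pr(X=B)=\frac{vw_+}{Ba_+},\quad\Pr(X=-A)=\frac{vw_-}{Aa_-},\qquad w_+=\frac{B_0-x_0}{A_0+B_0},\quad w_-=\frac{A_0+x_0}{A_0+B_0}.$$
So $w_\pm>0$ and $w_++w_-=1$. Define
$$d_+=a_+-2A_0,\qquad d_-=2B_0-a_- .$$

Taking expectations in $(X+A)(X-x_0)(X-B)=0$ gives $d=B-A+x_0-ABx_0/v$. Also,
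$$w_+B-w_-A=B-A-ABx_0/v,\qquad w_-B_0-w_+A_0=x_0 .$$
Together these give $w_+d_++w_-d_-=d$.

Because $-A_0<x_0<B_0$, we have $d_+\le B-A_0\le\delta$ and $d_-\ge B_0-A\ge-\delta$. For the same reason,
$$a(d_+)^2-a_+^2=4A_0(A_0+x_0)>0,\qquad a(d_-)^2-a_-^2=4B_0(B_0-x_0)>0.\tag{A-4}$$

**Case 1: $d_+<d_-$.** Then $d_+<d<d_-$, so $a_+<d+2A_0$ and $a_-<2B_0-d$. By (A-2),
$$(d+2A_0)^2=d^2+4A_0(d+A_0)\le a(d)^2,\qquad(2B_0-d)^2=d^2+4B_0(B_0-d)\le a(d)^2 .$$
Thus $a_\pm\le a(d)$. By (A-3), $G\ge uH(a(d))\ge G_d$.

**Case 2: $d_-\le d_+$.** Then $|d_\pm|\le\delta$. We prove that $G\ge w_+G_{d_+}+w_-G_{d_-}$ at each $\theta>0$.

Let $w_+U_+$ and $w_-U_-$ be the terms $u_g$ of the upper and lower gaps. Then
$$u=\sum_\pm w_\pm U_\pm,\qquad G=\sum_\pm w_\pm U_\pm H(a_\pm),$$
and the definition of $u_g$ gives
$$U_+=(v-A_0u)\frac{e^{\theta a_+}-1}{a_+},\qquad U_-=(v+B_0u)\frac{1-e^{-\theta a_-}}{a_-}.$$
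Equivalently,
$$U_+\big(k(a_+)-d_+\big)=2v+2A_0(U_+-u),\qquad U_-\big(k(a_-)-d_-\big)=2v+2B_0(u-U_-).\tag{A-5}$$

Suppose first that $U_+\ge U_-$. Then both right sides in (A-5) are at least $2v$. By (A-4) and (A-1), $U_\pm\ge u_{d_\pm}$. Since also $H(a_\pm)\ge H(a(d_\pm))>0$, the claim follows.

Suppose now that $U_+<u<U_-$. The first equation in (A-5) reads $U_+(k(a_+)-a_+)+2A_0u=2v$. As $k(a_+)>a_+$, replacing $U_+$ by $u$ gives
$$u\big(k(a_+)-d_+\big)\ge2v .$$
By (A-4) and (A-1), $u\ge u_{d_+}\ge u_{d_-}$. The second equation in (A-5) gives
$$k(a_-)-d_-<\frac{2v}{U_-}<\frac{2v}u\le k(a_+)-d_+ .$$
Since $d_-\le d_+$, this forces $a_-<a_+$, and so $H(a_-)>H(a_+)$. The pairs $U_\pm$ and $H(a_\pm)$ are therefore ordered in the same way, and
$$G\ge u\sum_\pm w_\pm H(a_\pm)\ge\sum_\pm w_\pm u_{d_\pm}H(a(d_\pm))=w_+G_{d_+}+w_-G_{d_-}.\qquad∎$$

## References

Bowers, N. L. (1969). An upper bound on the stop-loss net premium. *Transactions of the Society of Actuaries*, 21.

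Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507.

Das, B., Dhara, A., and Natarajan, K. (2021). On the heavy-tail behavior of the distributionally robust newsvendor. *Operations Research*, 69.

de la Peña, V. H., Ibragimov, R., and Jordan, S. (2004). Option bounds. *Journal of Applied Probability*, 41A:145–156.

Föllmer, H. and Schied, A. (2016). *Stochastic Finance: An Introduction in Discrete Time*, 4th edition. De Gruyter.

He, K., Sandomirskiy, F., and Tamuz, O. (2022). Private private information. arXiv:2112.14356.

Hoeffding, W. (1955). The extrema of the expected value of a function of independent random variables. *Annals of Mathematical Statistics*, 26:268–275.

Kleer, P., van Leeuwaarden, J. S. H., and Verseveldt, B. (2024). Distribution-free expectation operators for robust pricing and stocking with heavy-tailed demand. arXiv:2409.17962.

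Li, Z. and Prokhorov, A. (2024). Tail probability and expected loss revisited: Theory and applications of semiparametric bounds. arXiv:2404.02400.

Lo, A. W. (1987). Semi-parametric upper bounds for option prices and expected payoffs. *Journal of Financial Economics*, 19:373–387.

Mattner, L. (2003). Mean absolute deviations of sample means and minimally concentrated binomials. *Annals of Probability*, 31:914–925.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26:1443–1471.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 201–209. Stanford University Press.

Whitmore, G. A. (1970). Third-degree stochastic dominance. *American Economic Review*, 60:457–459.
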